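# Learning Networks from Stationary Processes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rayas, Cheng, Anguluri, Deka and Dasarathy estimate the matrix $L^*$ in a conservation law $X_t=L^*Y_t$ by an $\ell_1$-regularized Whittle likelihood. Their main theorem asserts support recovery, an element-wise error bound and sign consistency for Gaussian injections. We give a short proof of these conclusions, with the same regularization parameter and rates and with smaller constants. The proof minimizes the objective over one polytope and tests the minimizer against one Newton step. It needs no fixed-point theorem.

The hypotheses have to be corrected. We show that the printed statement is false for a path on three nodes. The original proof uses a different form of one assumption, and no model satisfies that form. Our theorem formally contains the latter version, and it also applies whenever the full Hessian of the loss is incoherent.

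## 1 Introduction

In a network governed by a linear conservation law, the injections $X_t\in\mathbb R^p$ and the potentials $Y_t\in\mathbb R^p$ satisfy $X_t=L^*Y_t$. The nonzero off-diagonal entries of $L^*$ are the edges. Rayas et al. [1] study the following question.

**Structure learning problem:** *The injections are unobserved and stationary, and their spectral density is known. Find the support of $L^*$ from $Y_1,\dots,Y_n$.*

Their main result, Theorem 1 of [1], says that a convex estimator solves this problem from about $d^3\log p$ Gaussian samples, where $d$ is the row sparsity of $L^*$. Its proof combines a coercivity argument, a strict dual feasibility lemma, a series expansion of the matrix inverse, Brouwer's theorem and an imported periodogram inequality.

We give a much shorter argument, with one qualification: **the theorem is false as printed, so what we prove is a corrected statement.** All references to [1] are to its arXiv version.

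### 1.1 Main contributions

*1) A short proof.* The deterministic analysis consists of one norm estimate and one variational inequality (Lemmas 1 and 2). We also prove the periodogram bound (Lemma 3). The only results quoted are the first-order optimality condition for convex functions and a chi-square tail bound.

*2) A corrected theorem.* Theorem 1 has all three conclusions of the original. It includes the case of the hypotheses that the proof in [1] actually uses. It also covers incoherent full Hessians, for which no condition number assumption is needed.

*3) A counterexample.* Proposition 1 gives a model that satisfies every printed hypothesis and for which the estimator selects a false edge with high probability.

### 1.2 Related work

#### 1.2.1 Primal-dual witnesses

Certifying a restricted minimizer by a subgradient is the method of Wainwright [3] and Ravikumar et al. [4], which is followed in [1, 2]. The Newton map used below comes from [4], where Brouwer's theorem is applied to it. Waghmare et al. [5] use Banach's theorem instead. Graczyk et al. [6] measure the error after applying the Hessian, as we do, and retain Brouwer's theorem. Our simplification is to minimize directly over a ball in that norm. Existence and the error bound are then immediate, and one inequality gives stationarity.

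#### 1.2.2 General M-estimators

Imposing incoherence on the Hessian of the whole loss is standard; see Li et al. [7]. Their Euclidean analysis needs, for graphical models, a sample size quadratic in the total number of nonzero entries. It therefore does not give the degree-based rate sought here. Our counterexample follows the reasoning by which Zhao and Yu [8] and Meinshausen [9] derive inconsistency from a failure of irrepresentability.

#### 1.2.3 Spectral estimation

Sun et al. [10] bound the averaged periodogram through Gaussian quadratic forms. Lemma 3 is a variant of their result, with their bias term. It has explicit constants and involves the spectral density only at the chosen frequency.

*Notation.* For a matrix $U$, let $\|U\|_\infty=\max_{r,s}|U_{rs}|$, $\nu_U=\max_r\sum_s|U_{rs}|$, $\|U\|_{1,\rm off}=\sum_{r\ne s}|U_{rs}|$ and $\operatorname{sym}U=\frac12\operatorname{Re}(U+U^{\mathsf T})$. The norm $\nu$ is submultiplicative, and $\|UV\|_\infty\le\nu_U\|V\|_\infty$. For Hermitian $V$ we also have $\|UV\|_\infty\le\|U\|_\infty\nu_V$ and $\|V\|_2\le\nu_V$.

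The space $\mathbb S$ of real symmetric $p\times p$ matrices carries the inner product $\langle U,V\rangle=\operatorname{Tr}(UV)$. For a symmetric index set $E$, the matrix $U_E$ is $U$ with its entries outside $E$ set to zero, and $\mathbb S_E=\{U\in\mathbb S:U=U_E\}$.

**Organization of the paper:** Section 2 defines the estimator. Section 3 states the theorem and its lemmas, Section 4 gives the counterexample, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries and Problem Setup

### 2.1 The model

Let $p\ge2$ and let $L^*\in\mathbb S$ be positive definite. Its support $E$ includes the diagonal and has at most $d$ elements in each row. Let $X_t$ be a centered stationary Gaussian process with positive definite spectral density $f_X$. The process $Y_t=(L^*)^{-1}X_t$ has autocovariance $\Phi(l)=\mathbb E[Y_{t+l}Y_t^{\mathsf T}]$.

Fix a Fourier frequency $\omega_j=2\pi j/n$, and write
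$$S=(L^*)^{-1},\qquad A=f_X(\omega_j)^{-1},\qquad f=\frac1{2\pi}\sum_l\Phi(l)e^{-\mathrm il\omega_j}=SA^{-1}S .$$
In [1], $A$ and $f$ are called $D^2$ and $\Theta_Y^{-1}$. Note that
$$AL^*f=S,\qquad\text{and hence}\qquad \|S\|_\infty\le d\,\nu_A\|f\|_\infty\|L^*\|_\infty. \tag{1}$$

### 2.2 The regularized Whittle estimator

For a bandwidth $m\ge1$ with $N=2m+1\le n$, the averaged periodogram is
$$P=\frac1N\sum_{|k|\le m}\xi_k\xi_k^\dagger,\qquad \xi_k=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nY_te^{-\mathrm it\omega_{j+k}} .$$
The estimator $\widehat L$ minimizes, over positive definite $L\in\mathbb S$,
$$J(L)=\tfrac12\operatorname{Tr}(ALPL)-\log\det L+\mu\|L\|_{1,\rm off},\qquad \mu=\lambda_n/2 .$$
This is half the objective of [1]. It is strictly convex, because $\operatorname{Tr}(ALPL)=\|A^{1/2}LP^{1/2}\|_F^2$ is convex and $-\log\det$ is strictly convex.

On $\mathbb S$, the gradient of the smooth part and its population Hessian at $L^*$ are
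$$G(L)=\operatorname{sym}(ALP)-L^{-1},\qquad H(\Delta)=\operatorname{sym}(A\Delta f)+S\Delta S .$$
The operator $H$ is self-adjoint and positive definite. Its second summand is $\Gamma(\Delta)=S\Delta S$, and we also write $\Gamma$ for the matrix $S\otimes S$.

## 3 Statistical Guarantees

### 3.1 Statement of main results

To treat the original and the corrected hypotheses together, we fix a *reference operator*. This is any linear map $K:\mathbb S\to\mathbb S$ with $\langle U,K(U)\rangle>0$ for $U\neq0$. The main example is $K=H$.

**[H1] Mutual incoherence.** There are $\alpha\in(0,1]$ and $\gamma>0$ such that, for all $\Delta\in\mathbb S_E$,
$$\|K(\Delta)_{E^c}\|_\infty\le(1-\alpha)\|K(\Delta)_E\|_\infty,\qquad \|\Delta\|_\infty\le\gamma\|K(\Delta)_E\|_\infty .$$
The second inequality only names a constant, since positivity makes $\Delta\mapsto K(\Delta)_E$ a bijection of $\mathbb S_E$. Put $C_\alpha=1+24/\alpha\ge25$.

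**[H2] Short-range dependence.** $\sum_l\|\Phi(l)\|_\infty<\infty$.

**[H3] Accuracy of the reference operator.** For all $\Delta\in\mathbb S_E$,
$$\|H(\Delta)-K(\Delta)\|_\infty\le\frac{\|\Delta\|_\infty}{2\gamma C_\alpha}.$$
This is automatic when $K=H$.

Following [10], define
$$\Omega_n=\max_{r,s}\sum_{|l|\le n}|l|\,|\Phi_{rs}(l)|,\qquad L_n=\max_{r,s}\sum_{|l|>n}|\Phi_{rs}(l)|,\qquad \beta=\frac{m+\frac1{2\pi}}n\,\Omega_n+\frac{L_n}{2\pi}.$$
Fix any $\tau>2$ and any $\sigma\ge\|f\|_\infty$, and set
$$\delta=\sigma\sqrt{\frac{\tau\log p}m}+\beta,\qquad \zeta=C_\alpha^2\nu_A\nu_{L^*}\max\{\gamma\nu_S,\ \gamma^2\nu_S^3\},\qquad \nu'=\gamma\nu_A\nu_{L^*}C_\alpha .$$

**Theorem 1.** *Assume [H1]–[H3], and let $\lambda_n=96\nu_A\nu_{L^*}\delta/\alpha$. Suppose that*
$$m\ge4\tau\sigma^2\zeta^2d^2\log p,\qquad n\ge4\Omega_n\zeta md,\qquad L_n\le\frac1{\zeta d}. \tag{2}$$
*Then, with probability greater than $1-p^{2-\tau}$, the minimizer $\widehat L$ exists and is unique, and*

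*(a) $\widehat L_{E^c}=0$;*

*(b) $\|\widehat L-L^*\|_\infty\le3\nu'\delta$;*

*(c) $\widehat L$ and $L^*$ have the same signs, provided $\min_{(r,s)\in E}|L^*_{rs}|>3\nu'\delta$.*

**Corollary 1.** *On the same event,*
$$\|\widehat L-L^*\|_F\le3\nu'\delta\sqrt{|E|},\qquad \|\widehat L-L^*\|_2\le3\nu'\delta\min\{d,\sqrt{|E|}\}.$$

**Remark 1 (The original statement).** Theorem 1 of [1] uses the same $\lambda_n$, $\zeta$ and $\nu'$, with $\gamma=\nu_{\Gamma^{-1}}$. It asserts (a)–(c), with $8$ in place of $3$, when $m\gtrsim\nu_f^2\zeta^2d^2\log p$ and $n\gtrsim\Omega_n\zeta md$. Its assumption [A2] is [H2], and the other two are
$$\textbf{[A1]}\quad\nu_{\Gamma_{E^cE}(\Gamma_{EE})^{-1}}\le1-\alpha,\qquad\qquad \textbf{[A3]}\quad\nu_\Gamma\,\nu_{\Gamma^{-1}}\le\frac1{4d\nu_A\|f\|_\infty C_\alpha}.$$
The proof in [1] invokes [A3] twice, for the term $T_4$ in its Lemma 4 and the term $T_3$ in its Theorem 1. Both times the factor $\nu_\Gamma$ is dropped, so the hypothesis in use is
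$$\nu_{\Gamma^{-1}}\le\frac1{4d\nu_A\|f\|_\infty C_\alpha}. \tag{3}$$

That version is the case $K=\Gamma$, $\gamma=\nu_{\Gamma^{-1}}$ of our theorem. Indeed, [A1] gives the first inequality of [H1]. The second follows from $\|\Delta\|_\infty\le\gamma\|\Gamma(\Delta)\|_\infty=\gamma\|\Gamma(\Delta)_E\|_\infty$. Finally, (3) gives [H3], because $\|A\Delta f\|_\infty\le d\nu_A\|f\|_\infty\|\Delta\|_\infty$.

However, no model satisfies (3). Since $\Gamma(L^*)=S$, we have $\|L^*\|_\infty\le\nu_{\Gamma^{-1}}\|S\|_\infty$. By (1), this forces $d\nu_A\|f\|_\infty\nu_{\Gamma^{-1}}\ge1$. This is why we allow other reference operators.

**Remark 2 (Conventions).** The proof in [1] takes $\sigma=\nu_f$, although the displayed statement omits this factor from $\delta$. That proof also takes $n$ large enough to satisfy a stronger form of the last condition in (2). We include the lags $\pm n$ in $\Omega_n$, as [10] does.

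**Remark 3 (Models covered by the theorem).** There are two useful choices of $K$.

(i) With $K=2\Gamma$ and $\gamma=\nu_{\Gamma^{-1}}$, the printed [A1] and the printed $\lambda_n,\zeta,\nu'$ are kept, and [H3] replaces [A3]. If $f_X(\omega_j)$ is proportional to $L^*$, then $H=2\Gamma$. So [H3] holds for these spectra and for all sufficiently close ones.

(ii) With $K=H$, only incoherence and [H2] are needed. For example, take any graph with $\nu_{L^*-I}\le1/10$, and let $f_X(\omega_j)$ be a multiple of $I$. Then $\nu_{S-I}\le1/9$ and $H(\Delta)=\operatorname{sym}(\Delta S^2)+S\Delta S$. Hence $\|H(\Delta)-2\Delta\|_\infty\le\frac{38}{81}\|\Delta\|_\infty\le\frac12\|\Delta\|_\infty$, and [H1] holds with $\alpha=\gamma=2/3$ in every dimension.

### 3.2 Outline of the analysis and supporting lemmata

The argument takes place on the polytope
$$\mathcal C=\bigl\{\Delta\in\mathbb S_E:\ \|K(\Delta)_E\|_\infty\le(1+\alpha/2)\mu\bigr\}.$$
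The first two lemmas are deterministic. They remain valid if $E$ is any symmetric set that contains the support of $L^*$ and has at most $d$ elements in each row.

**Lemma 1 (Linearization).** *Assume [H1] and [H3], and take $\lambda_n$ as in Theorem 1. Suppose that $\zeta d\delta\le1$ and $\|P-f\|_\infty\le10\delta$. Then every $\Delta\in\mathcal C$ satisfies*
$$\|\Delta\|_\infty\le3\nu'\delta,\qquad L^*+\Delta\succ0,\qquad \|G(L^*+\Delta)-K(\Delta)\|_\infty\le\alpha\mu/2 .$$

**Lemma 2 (Localization).** *Under the hypotheses of Lemma 1, $J$ has a unique minimizer $\widehat L$, and $\widehat L-L^*\in\mathcal C$.*

***Proof sketch:*** Minimize $J$ over $L^*+\mathcal C$. By Lemma 1, a Newton step from the minimizer stays in this set. A nonzero step would be a descent direction, so the step is zero. This gives stationarity on $E$, and incoherence extends it to $E^c$.

The last lemma is the only place where Gaussianity enters.

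**Lemma 3 (Periodogram).** *Assume [H2] and $\sqrt{\tau\log p/m}\le1/10$. Then $\|P-f\|_\infty\le10\delta$ with probability greater than $1-p^{2-\tau}$.*

## 4 A Counterexample to the Printed Statement

Multiplying $L^*$ by $c$, with the injections fixed, leaves [A1] and the left side of [A3] unchanged. It multiplies the right side of [A3] by $c^2$. Thus [A3] can always be met by rescaling, and it does not control the difference between $H$ and $\Gamma$ relative to their size.

Let
$$L_0=\begin{pmatrix}3&-1&0\\-1&3&-1\\0&-1&3\end{pmatrix},\qquad F_0=L_0+\tfrac{63}2e_3e_3^{\mathsf T}.$$
The matrix $L_0$ is the Laplacian of a path plus a positive diagonal. For $p=3q$, take $q$ disjoint copies:
$$L^*=c\,(I_q\otimes L_0),\qquad X_t\ \text{i.i.d. }\ \mathcal N\bigl(0,\,2\pi\,I_q\otimes F_0\bigr).$$
Then $f_X=I_q\otimes F_0$ at every frequency, and $\Omega_n=L_n=0$.

**Proposition 1.** *Fix $c$ sufficiently large. This model satisfies [A1]–[A3] with $\alpha=2/9$, and $\|f\|_\infty\le1$. Fix $\tau>2$ and $\sigma\ge\|f\|_\infty$. Take $m=\lfloor\sqrt n\rfloor$ and $\lambda_n=96\nu_A\nu_{L^*}\delta/\alpha$. Then, for all large $n$,*
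$$\mathbb P\bigl(\widehat L_{13}<0\bigr)>1-p^{2-\tau},\qquad\text{although }L^*_{13}=0 .$$

The sample size conditions of [1] hold here for large $n$, whatever their hidden constants. Both readings $\sigma=1$ and $\sigma=\nu_f$ are covered. So the proposition contradicts part (a) of the printed theorem whenever $p^{\tau-2}\ge2$. A single path suffices for $\tau\ge3$, and sufficiently many copies suffice for any $\tau>2$.

## 5 Conclusion and Future Work

Once incoherence is imposed on the full Hessian, or on a good approximation to it, the Gaussian guarantees of [1] follow from minimizing over a single polytope. Incoherence of the log-determinant part alone is not enough.

We have not treated the non-Gaussian theorem of [1]. Lemmas 1 and 2 hold for any $\delta>0$ that satisfies their hypotheses, so any other entrywise periodogram bound can take the place of Lemma 3.

## Appendix A: Proofs of All Technical Results

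We use two standard facts.

**Optimality** [11, Theorems 23.8 and 27.4]. The subgradients of $\|\cdot\|_{1,\rm off}$ at $L$ are the matrices $Z\in\mathbb S$ with zero diagonal, $\|Z\|_\infty\le1$, and $Z_{rs}=\operatorname{sign}L_{rs}$ at each nonzero off-diagonal entry. Let $\mathcal D$ be a convex set of positive definite matrices. A point $L\in\mathcal D$ minimizes $J$ on $\mathcal D$ if and only if some such $Z$ satisfies
$$\langle G(L)+\mu Z,\ L'-L\rangle\ge0\qquad\text{for all }L'\in\mathcal D. \tag{4}$$

**Chi-square tails** [12, Lemma 1]. For independent standard normal variables $g_i$, weights $a_i\ge0$ and $x>0$,
$$\mathbb P\Bigl(\Bigl|\sum_ia_i(g_i^2-1)\Bigr|>2\|a\|_2\sqrt x+2\|a\|_\infty x\Bigr)\le2e^{-x}. \tag{5}$$

### A.1 Proof of Lemma 1

Put $b=\nu_A\nu_{L^*}\delta$, so that $\mu=48b/\alpha$. Let $\Delta\in\mathcal C$ and $L=L^*+\Delta$. By [H1],
$$\|\Delta\|_\infty\le\tfrac32\gamma\mu\le3\gamma C_\alpha b=3\nu'\delta,\qquad \nu_S\nu_\Delta\le3d\nu_S\gamma C_\alpha b\le\frac{3\zeta d\delta}{C_\alpha}<\frac18 .$$
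Thus $\|\Delta\|_2<1/\|S\|_2$, and so $L\succ0$. Since $\nu_S\nu_{L^*}\ge1$, we also have $\nu_L\le\frac98\nu_{L^*}$.

The identities $L^{-1}=S-S\Delta L^{-1}=S-L^{-1}\Delta S$ give $\nu_{L^{-1}}\le\frac87\nu_S$ and $L^{-1}=S-S\Delta S+S\Delta L^{-1}\Delta S$. Combining this with $AL^*f=S$,
$$G(L)=H(\Delta)+\operatorname{sym}\bigl(AL(P-f)\bigr)-S\Delta L^{-1}\Delta S. \tag{6}$$
By [H3] and the bounds above,
$$\begin{aligned}\|G(L)-K(\Delta)\|_\infty&\le\frac{\|\Delta\|_\infty}{2\gamma C_\alpha}+10\nu_A\nu_L\delta+\frac87d\nu_S^3\|\Delta\|_\infty^2\\&\le\Bigl(\frac32+\frac{45}4+\frac{72}7\zeta d\delta\Bigr)b\ \le\ 24b=\frac{\alpha\mu}2 .\qquad\square\end{aligned}$$

### A.2 Proof of Lemma 2

By Lemma 1, $L^*+\mathcal C$ is a nonempty compact convex set of positive definite matrices. Let $L=L^*+\Delta$ minimize $J$ on it, and take $Z$ as in (4). Write $G(L)=K(\Delta)+R$, where $\|R\|_\infty\le\alpha\mu/2$.

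Define the Newton step $U\in\mathbb S_E$ by $K(U)_E=(G(L)+\mu Z)_E$. Then
$$\|K(\Delta-U)_E\|_\infty=\|(R+\mu Z)_E\|_\infty\le(1+\alpha/2)\mu,$$
so $\Delta-U\in\mathcal C$. Taking $L'=L-U$ in (4) gives
$$0\ge\langle G(L)+\mu Z,\,U\rangle=\langle K(U),U\rangle .$$
Hence $U=0$, which means that $G(L)+\mu Z$ vanishes on $E$.

On $E^c$, [H1] gives
$$\|G(L)_{E^c}\|_\infty\le(1-\alpha)(1+\alpha/2)\mu+\alpha\mu/2\le\mu .$$
Since $L_{E^c}=0$, replacing $Z_{E^c}$ by $-G(L)_{E^c}/\mu$ produces another subgradient at $L$. For this subgradient, $G(L)+\mu Z=0$. By (4), $L$ minimizes $J$ over all positive definite matrices, and strict convexity makes it the only minimizer. $\square$

### A.3 Proof of Lemma 3

For $|k|,|k'|\le m$,
$$\mathbb E[\xi_k\xi_{k'}^\dagger]=\frac1{2\pi n}\sum_{|l|\le n}\Phi(l)e^{-\mathrm il\omega_{j+k}}\sum_{t:\ 1\le t,\,t+l\le n}e^{2\pi\mathrm it(k'-k)/n}.$$
The inner sum omits $|l|$ terms from the complete sum over $1\le t\le n$, and the complete sum equals $n\mathbf 1_{k=k'}$. Also, $|e^{-\mathrm il\omega_{j+k}}-e^{-\mathrm il\omega_j}|\le2\pi|l|m/n$. Therefore
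$$\|\mathbb E[\xi_k\xi_k^\dagger]-f\|_\infty\le\beta,\qquad \|\mathbb E[\xi_k\xi_{k'}^\dagger]\|_\infty\le\frac{\Omega_n}{2\pi n}\quad(k\ne k'). \tag{7}$$
In particular, $\|\mathbb EP-f\|_\infty\le\beta$.

Let $z_r\in\mathbb C^N$ collect the $r$-th coordinates of the $\xi_k$. By (7), the absolute row sums of $\mathbb E[z_rz_r^\dagger]$ are at most $v=\sigma+2\beta$. Hence $\mathbb E|h^\dagger z_r|^2\le v$ for every unit vector $h$. By the triangle inequality in $L^2$, the same bound holds for each vector
$$\eta_{rs\epsilon}=\tfrac12(z_r+\epsilon z_s),\qquad\epsilon\in\{1,-1,\mathrm i,-\mathrm i\}.$$
Regard $\eta_{rs\epsilon}$ as a centered Gaussian vector in $\mathbb R^{2N}$. Its covariance eigenvalues $a_i$ lie in $[0,v]$ and sum to at most $Nv$. So $\|\eta_{rs\epsilon}\|_2^2$ has the law of $\sum_ia_ig_i^2$, with $\|a\|_\infty\le v$ and $\|a\|_2\le v\sqrt N$.

Apply (5) to these $4p^2$ vectors with $x=\frac52\tau\log p$. The total failure probability is at most $8p^2e^{-x}<p^{2-\tau}$. Put $u=\sqrt{\tau\log p/m}\le1/10$, so that $x/N\le\frac54u^2$. Outside the failure event, the polarization identity $NP_{rs}=\sum_\epsilon\epsilon\|\eta_{rs\epsilon}\|_2^2$ gives
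$$\|P-\mathbb EP\|_\infty\le8v\bigl(\sqrt{x/N}+x/N\bigr)\le10vu .$$
Hence $\|P-f\|_\infty\le10\sigma u+3\beta\le10\delta$. $\square$

### A.4 Proof of Theorem 1 and Corollary 1

By (2),
$$\zeta d\delta\le\frac12+\frac14\Bigl(1+\frac1{2\pi}\Bigr)+\frac1{2\pi}<1 .$$
Next we check the hypothesis of Lemma 3. Since $H(L^*)=2S$, [H1] and [H3] give $\|L^*\|_\infty\le2\gamma\|S\|_\infty+\|L^*\|_\infty/50$. By (1), it follows that $\gamma d\nu_A\sigma\ge0.49$. Thus $\zeta d\sigma\ge0.49\,C_\alpha^2>10$, and
$$\sqrt{\tau\log p/m}\le\delta/\sigma\le1/(\zeta d\sigma)<1/10 .$$

By Lemma 3, the hypotheses of Lemmas 1 and 2 hold with probability greater than $1-p^{2-\tau}$. On that event $\Delta=\widehat L-L^*$ lies in $\mathcal C$. This gives (a) and (b), and (c) follows from them.

For the corollary, use $\|\Delta\|_2\le\|\Delta\|_F\le\sqrt{|E|}\,\|\Delta\|_\infty$ and $\|\Delta\|_2\le\nu_\Delta\le d\|\Delta\|_\infty$. $\square$

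### A.5 Proof of Proposition 1

*(i) The hypotheses.* The matrix $\Gamma$ is block diagonal, with one block for each ordered pair of copies. Blocks belonging to two distinct copies involve only indices in $E^c$. It therefore suffices to check [A1] for $q=c=1$.

Put $Q=\Gamma^{-1}=L_0\otimes L_0$. From $Q\Gamma=I$ we get
$$\Gamma_{E^cE}(\Gamma_{EE})^{-1}=-(Q_{E^cE^c})^{-1}Q_{E^cE}.$$
Here $E^c=\{(1,3),(3,1)\}$ and $Q_{E^cE^c}=9I_2$. The nonzero entries in each row of $Q_{E^cE}$ are $-3,-3,1$. So [A1] holds with $1-\alpha=7/9$. Assumption [A2] is trivial. Since $f$ is proportional to $c^{-2}$, both [A3] and $\|f\|_\infty\le1$ hold for large $c$.

*(ii) A test matrix.* First take $q=c=1$. With $w=(1,3,8)^{\mathsf T}$,
$$S=\frac1{21}\begin{pmatrix}8&3&1\\3&9&3\\1&3&8\end{pmatrix},\qquad A=S-\frac{ww^{\mathsf T}}{182},\qquad f=S+\frac{ww^{\mathsf T}}{14}.$$
Let $\ell=(3,-1,0)^{\mathsf T}$ and $y=(0,-14,15)^{\mathsf T}$. Then $S\ell=A\ell=f\ell=e_1$, and
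$$7Sy=(-9,-27,26)^{\mathsf T},\qquad 7Ay=(-12,-36,2)^{\mathsf T},\qquad 7fy=(30,90,338)^{\mathsf T}.$$
Hence $(A+f+2S)y=56e_3$. The matrix
$$T=\ell y^{\mathsf T}+y\ell^{\mathsf T}=\begin{pmatrix}0&-42&45\\-42&28&-15\\45&-15&0\end{pmatrix}$$
therefore satisfies
$$H(T)=\operatorname{sym}\bigl(e_1\,((A+f+2S)y)^{\mathsf T}\bigr)=56\operatorname{sym}(e_1e_3^{\mathsf T}).$$
For general $q$ and $c$, pad $T$ with zeros. Since $H$ is self-adjoint and proportional to $c^{-2}$,
$$\langle T,H(\Delta)\rangle=56c^{-2}\Delta_{13}\qquad\text{for all }\Delta\in\mathbb S. \tag{8}$$

*(iii) The false edge.* Keep the model fixed and let $n\to\infty$, so that $\delta\to0$. By Lemma 3, for large $n$ the event $\|P-f\|_\infty\le10\delta$ has probability greater than $1-p^{2-\tau}$. We work on this event.

Apply Lemmas 1 and 2 with $K=H$, with $E$ replaced by the set of all index pairs, and with $d=p$. Then [H1] holds for $\alpha=2/9$ and some fixed $\gamma$, and [H3] is automatic. For large $n$, it follows that $\widehat L$ exists and that $\Delta=\widehat L-L^*=O(\delta)$, uniformly on the event.

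In particular, $\widehat L_{12}$ and $\widehat L_{23}$ are negative for large $n$. The subgradient in $G(\widehat L)+\mu Z=0$ then has $Z_{12}=Z_{23}=-1$, so
$$\langle T,Z\rangle=114+90Z_{13}\ge24 .$$
With $b=\nu_A\nu_{L^*}\delta$, we have $\mu=216b$. Identity (6) gives
$$\|G(\widehat L)-H(\Delta)\|_\infty\le10b+O(\delta^2)\le11b$$
for large $n$. Now pair $G(\widehat L)+\mu Z=0$ with $T$. Using (8) and $\sum_{r,s}|T_{rs}|=232$, we obtain
$$56c^{-2}\,\widehat L_{13}\le-24\cdot216\,b+232\cdot11\,b=-2632\,b<0 .\qquad\square$$

## References

[1] A. Rayas, J. Cheng, R. Anguluri, D. Deka, and G. Dasarathy, "Learning networks from wide-sense stationary stochastic processes," arXiv:2412.03768.

[2] A. Rayas, R. Anguluri, and G. Dasarathy, "Learning the structure of large networked systems obeying conservation laws," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[3] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Transactions on Information Theory*, vol. 55, pp. 2183–2202, 2009.

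[4] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electronic Journal of Statistics*, vol. 5, pp. 935–980, 2011.

[5] K. G. Waghmare, T. Masak, and V. M. Panaretos, "The functional graphical lasso," arXiv:2306.02347.

[6] P. Graczyk, B. Kołodziejek, H. Nakashima, and M. Wilczyński, "From graphical lasso to atomic norms: High-dimensional pattern recovery," arXiv:2506.13353.

[7] Y.-H. Li, J. Scarlett, P. Ravikumar, and V. Cevher, "Sparsistency of $\ell_1$-regularized M-estimators," *Proceedings of AISTATS*, PMLR 38, pp. 644–652, 2015.

[8] P. Zhao and B. Yu, "On model selection consistency of Lasso," *Journal of Machine Learning Research*, vol. 7, pp. 2541–2563, 2006.

[9] N. Meinshausen, "A note on the Lasso for Gaussian graphical model selection," *Statistics & Probability Letters*, vol. 78, pp. 880–884, 2008.

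[10] Y. Sun, Y. Li, A. Kuceyeski, and S. Basu, "Large spectral density matrix estimation by thresholding," arXiv:1812.00532.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[12] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, vol. 28, pp. 1302–1338, 2000.
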